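# Generalised Blurring Mean-Shift Converges on Arbitrary Finite Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised Gaussian blurring mean-shift (GGBMS) repeatedly replaces a dataset $X$ with $\phi(P)X$, where $P$ is the random-walk matrix of the current data. Carreira-Perpiñán derived its conditions and order of convergence for an infinite Gaussian population. We show that they hold for arbitrary finite data. Let $\phi$ be analytic with $\phi(1)=1$, and exclude the boundary case $\phi(0)=-1$, $\phi'(0)=\phi'(1)=0$, which we leave open. Then every finite dataset, in every dimension, converges to a single point if and only if $|\phi|<1$ on $(0,1)$. The matrix $\phi(P)$ may have negative entries, so the result covers the over-relaxed step sizes $1<\eta\le2$, for which convex-hull proofs fail. We also obtain the exact order and asymptotic constant, and prove convergence for discontinuous filters that change at every iteration.

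---

Gaussian blurring mean-shift (GBMS) clusters a dataset by moving each point to a local average, recomputing the averaging weights and repeating [5, 4, 1]. Let the points $x_1,\dots,x_N\in\mathbb R^d$ be the rows of $X$. For a bandwidth $\sigma>0$, define
$$w_{ij}=e^{-\|x_i-x_j\|^2/2\sigma^2},\qquad W=(w_{ij}),\qquad D=\operatorname{diag}(W\mathbf 1),\qquad P=D^{-1}W.$$
The GBMS update is $\tilde X=PX$. Carreira-Perpiñán [2] introduced the generalised update
$$\tilde X=\phi(P)X. \tag{1}$$
His main theorem [2, Theorem A.1] says that a Gaussian population stays Gaussian under (1), and that each principal standard deviation evolves by
$$\tilde s=|\phi(r(s))|\,s,\qquad r(s)=\frac{s^2}{s^2+\sigma^2}. \tag{2}$$
Conditions and orders of convergence follow from this scalar recursion. The non-Gaussian case was left open there.

For finite data, collapse to a point is known when the update takes convex combinations, because the convex hull of the data then shrinks [4, 3, 8]. This excludes the method that was fastest in the experiments of [2], namely $\phi(P)=(1-\eta)I+\eta P$ with $\eta\approx1.25$. For example, put $N-1$ points at $0$ and one at $x>0$, and let $w=e^{-x^2/2\sigma^2}$. If $(\eta-1)(N-1)w>1$, the last point jumps to the negative half-line and leaves the hull.

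This paper proves convergence without any sign condition on $\phi(P)$. We describe the filters (section 1), state the results (section 2) and explain the role of the spectrum of $P$ (section 3). We then draw a consequence for the cost (section 4) and discuss earlier work (section 5). Formal statements and proofs are in the appendix.

## 1. The GGBMS iteration and its filters

Repeated points are allowed. The matrix $P$ is self-adjoint for the inner product $\langle U,V\rangle_D=\operatorname{tr}(U^\top DV)$, its spectrum lies in $[0,1]$, and $P\mathbf 1=\mathbf 1$. A *filter* is a function $\phi:[0,1]\to\mathbb R$ with $\phi(1)=1$, and $\phi(P)$ is obtained by applying $\phi$ to the eigenvalues of $P$. We say that the iterates $X^{(\tau)}$ of (1) *collapse* if all their rows converge to one point of $\mathbb R^d$.

A filter is *analytic* if it is real-analytic on a neighbourhood of $[0,1]$. This includes the families of [2]:

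- **Explicit-$\eta$:** $\phi(r)=1-\eta+\eta r$.
- **Explicit-$n$:** $\phi(r)=r^n$.
- **Implicit-$\eta$:** $\phi(r)=(1+\eta-\eta r)^{-1}$.
- **Exponential-$\eta$:** $\phi(r)=e^{-\eta(1-r)}$.
- **Rational:** any rational filter without poles in $[0,1]$.

For a nonconstant analytic filter, define $n\ge1$ and $\beta\ne0$ by
$$\phi(r)=\phi(0)+\beta r^n+O(r^{n+1}). \tag{3}$$
We call an analytic filter *degenerate* if $\phi(0)=-1$, $\phi'(0)=0$ and $\phi'(1)=0$ all hold. No member of the first four families is degenerate.

## 2. Conditions and order of convergence

Let $\Xi$ be the centred data matrix and $\Sigma=\Xi^\top\Xi/N$. Let $s_1\ge\dots\ge s_d$ be the principal standard deviations, that is, the square roots of the eigenvalues of $\Sigma$. We prove the following.

- **The Gaussian condition is necessary and sufficient for all data** (Theorem A.1). A nondegenerate analytic filter collapses every finite dataset if and only if $|\phi|<1$ on $(0,1)$. In particular, explicit-$\eta$ does so exactly when $0<\eta\le2$.
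- **With a margin at $0$, no regularity is needed** (Theorem A.2). Collapse holds for any sequence of filters with $|\phi_\tau|\le g$, where $g$ is continuous and $g<1$ on $[0,1)$. This covers step sizes chosen by any rule from a compact subset of $(0,2)$. It also covers setting the trailing eigenvalues of $P$ to zero.
- **Every small dataset follows the Gaussian update to leading order** (Theorem A.3). The error bound does not depend on the shape of the data, on $N$ or on $d$.
- **The Gaussian order and constant are exact** (Theorem A.4). Unless collapse occurs in finitely many steps, $s_1$ has order $2n+1$ if $\phi(0)=0$. It converges linearly if $0<|\phi(0)|<1$, and like $\tau^{-1/(2n)}$ if $|\phi(0)|=1$. In the last case the data become isotropic within their affine span.

| Method | Collapse of all finite data | Asymptotics of $s_1$ |
|---|---|---|
| explicit-$\eta$, $0<\eta<1$ | hull argument applies | $\tilde s_1/s_1\to1-\eta$ |
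| explicit-$\eta$, $1<\eta<2$ | Theorem A.1 | $\tilde s_1/s_1\to\eta-1$ |
| explicit-$\eta$, $\eta=2$ | Theorem A.1 | $s_1\sim\sigma/(2\sqrt\tau)$ |
| explicit-$n$ | hull argument applies | $\tilde s_1/s_1^{2n+1}\to\sigma^{-2n}$ |
| implicit-$\eta$, $\eta>0$ | hull argument applies | $\tilde s_1/s_1\to1/(1+\eta)$ |
| exponential-$\eta$, $\eta>0$ | hull argument applies | $\tilde s_1/s_1\to e^{-\eta}$ |
| $\phi(r)=3r^2-2r^3$ | Theorem A.1 | $\tilde s_1/s_1^5\to3\sigma^{-4}$ |

Table 1. Examples. The last column holds for every finite dataset that does not collapse in finitely many steps.

## 3. Relation with the spectrum of the random-walk matrix

The condition $|\phi|<1$ is also suggested in [2, section 3], on the grounds that it places the nontrivial eigenvalues of $\phi(P)$ in $(-1,1)$. That would prove convergence if $P$ were fixed. In GGBMS each step is nonexpansive in its own norm $\|\cdot\|_D$, and this norm changes with the data. Eigenvalue bounds on the separate steps therefore do not control their product.

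What the condition gives directly is that the total affinity $\sum_{ij}w_{ij}$ never decreases. This forces the data into $K$ shrinking clusters, but still allows these clusters to recede from each other for ever. Most of the proof is spent excluding this.

The spectrum of $P$ splits into $K$ eigenvalues near $1$, which move the clusters, and the rest near $0$, which shrink them. If $|\phi(0)|<1$, the clusters shrink fast enough for the changes of norm to be summable. If $|\phi(0)|=1$, as for $\eta=2$, they shrink too slowly for this argument. We then derive an equation for the cluster centres and construct a second Lyapunov function, comparable to the distance between the two closest clusters.

## 4. Computational cost

Fix a dataset that does not collapse in finitely many steps. By Theorem A.4, the number of iterations needed to reach $s_1\le t\sigma$ is asymptotic, as $t\to0$, to
$$\frac{\log\log(1/t)}{\log(2n+1)},\qquad \frac{\log(1/t)}{\log(1/|\phi(0)|)},\qquad \frac{t^{-2n}}{2n|\beta|}$$
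in the cases $\phi(0)=0$, $0<|\phi(0)|<1$ and $|\phi(0)|=1$ respectively.

In the cost model of [2], a polynomial filter of degree $q$ uses $q$ products by $P$ per iteration. Since $n\le q$, and $2q+1<3^q$ for $q\ge2$, plain GBMS has the lowest asymptotic cost among polynomial filters. This comparison concerns the final collapse. It does not conflict with the experiments of [2], which stop as soon as local clusters have formed.

## 5. Related work

The blurring update is due to Fukunaga and Hostetler [5]. Cheng [4] proved collapse for broad kernels by a convex-hull argument, and Chen [3] studied more general weights. Cheng's argument adapts to nonconstant filters that are power series with nonnegative coefficients, and we claim no novelty for collapse in that case. The recursion (2) comes from [1] for GBMS and from [2] for general filters.

The closest finite-sample analysis is that of Yamasaki and Tanaka [13]. For $\phi(r)=r$ and a wide class of kernels, they prove an ascent property, convergence and a cubic upper bound on the rate. Huguet et al. [8] treat powers of $P$ under the name diffusion condensation. They also give a spectral convergence criterion, which assumes a uniform spectral gap and control of successive degrees. Step 4 of our proof follows the same idea, but derives the control of the degrees from the dynamics. Ganguly and Sengupta [6] study non-Gaussian populations and their sample approximations, for step sizes in $(0,1]$. Polynomial filters are also used in consensus algorithms [9], where the graph does not depend on the state. We know of no earlier proof of collapse for arbitrary data when $\phi(P)$ may have negative entries.

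Several ingredients of our proof are borrowed. Step 1 extends the minorisation argument of [13] to filters. Similar energy inequalities for the Hegselmann–Krause model appear in [11] and, in spectral form, in [10]. The square-root telescoping in step 3 is the usual Łojasiewicz device. Step 5 is in the spirit of aggregation for nearly decomposable systems [12]. The extremum over partitions in step 6 is modelled on Graf's construction in $N$-body scattering [7].

## 6. Conclusion

For nondegenerate analytic filters, the scalar recursion (2) decides whether GGBMS collapses all finite datasets, and it gives the exact asymptotics of their spread. This supplies a convergence guarantee for over-relaxation up to and including $\eta=2$, and for rational filters whose matrices have negative entries.

Two questions remain. For a degenerate filter with $|\phi|<1$ on $(0,1)$, such as $-1+6r^2-4r^3$, we prove only that a dataset either collapses or has diameter tending to infinity. We do not know whether the second alternative occurs. Also, the constants in our global argument depend on $N$, so it does not extend directly to infinite non-Gaussian populations.

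## A. Convergence results for finite datasets

By rescaling, we take $\sigma=1$ in all proofs. We usually omit the index $\tau$ and mark the next iterate by a tilde. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. Since $I\le D\le NI$, the norms $\|\cdot\|_D$ and $\|\cdot\|$ are uniformly equivalent. Except in Theorem A.3, the positive constants $c,C$ may depend on anything but $\tau$, and asymptotic estimates refer to $\tau\to\infty$.

Put $L=I-P$. For any matrix $V$ with rows $v_i$,
$$\langle V,LV\rangle_D=\tfrac12\sum_{i,j}w_{ij}\|v_i-v_j\|^2. \tag{4}$$
If $A$ is self-adjoint and positive semidefinite for some inner product, Jensen's inequality gives, for $V\neq0$ and integers $j\ge1$,
$$\langle V,A^jV\rangle\ge\langle V,AV\rangle^j\big/\langle V,V\rangle^{j-1}. \tag{5}$$

**Theorem A.1.** *For a nondegenerate analytic filter $\phi$, the following are equivalent.*

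1. *$|\phi(r)|<1$ for all $r\in(0,1)$.*
2. *The Gaussian recursion (2) tends to $0$ from every initial value $s>0$.*
3. *For all $N$, $d$, $\sigma$ and all $X^{(0)}\in\mathbb R^{N\times d}$, the iterates of (1) collapse.*

*For a degenerate filter satisfying condition 1, the iterates either collapse or have diameter tending to infinity.*

*Proof.* For two points at distance $\ell$, the nontrivial eigenvalue of $P$ is $\tanh(\ell^2/4)$, so $\tilde\ell=|\phi(\tanh(\ell^2/4))|\,\ell$. This recursion and (2) both have the form $\tilde u=|\phi(h(u))|u$, where $h$ is a homeomorphism of $(0,\infty)$ onto $(0,1)$.

Under condition 1, $u$ decreases, and by continuity its limit is $0$. If condition 1 fails, then either $|\phi|=1$ somewhere in $(0,1)$, which gives a positive fixed point, or $|\phi|>1$ throughout, and $u$ increases. Hence conditions 1 and 2 are equivalent, and 3 implies 1.

It remains to prove that 1 implies 3. In steps 1–4 we allow a different filter $\phi_\tau$ at each iteration and assume only the following.

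**(H)** $|\phi_\tau|\le g$ for a continuous function $g:[0,1]\to[0,1]$ with $g<1$ on $(0,1)$. Moreover $1-g(\lambda)\ge c\lambda^k$ on $[0,\frac12]$ for some integer $k\ge0$.

An analytic filter satisfying condition 1 obeys (H) with $g=|\phi|$. Here $k=0$ if $|\phi(0)|<1$, and $k=n$ otherwise.

**Step 1: the total affinity does not decrease.** Define
$$E=\sum_{i,j}w_{ij},\qquad Q=\langle X,LX\rangle_D,\qquad \gamma=\langle X,L(I-g(P)^2)X\rangle_D\ge0.$$
Expanding in eigenvectors of $P$ gives
$$\langle\tilde X,L\tilde X\rangle_D\le Q-\gamma. \tag{6}$$
From $e^u\ge1+u$ we get
$$\tilde w_{ij}-w_{ij}\ge\tfrac12w_{ij}\big(\|x_i-x_j\|^2-\|\tilde x_i-\tilde x_j\|^2\big).$$
Summing and using (4) and (6),
$$\tilde E-E\ge\gamma. \tag{7}$$
Since $E\le N^2$, it increases to a limit $E_\infty$, and $\gamma\to0$.

**Step 2: clusters form.** We first show that $Q\to0$. From any subsequence, extract one along which each difference $x_i-x_j$ either converges or tends to infinity in norm. Convergence of the difference is an equivalence relation on the indices. Translate each class so that one chosen member is at the origin, and let $Y$ be the limit of the translated data.

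Then $W$ tends to a block-diagonal matrix $W_*$, whose blocks are the Gaussian affinity matrices of the classes of $Y$. Define $D_*,P_*,L_*$ from $W_*$. We have $(LX)_i=\sum_jP_{ij}(x_i-x_j)$, and Gaussian weights decay faster than any power of the distance. Hence
$$LX\to L_*Y,\qquad Q\to\langle Y,L_*Y\rangle_{D_*}.$$

Since $1-\lambda\ge(1-\lambda)^2$ on $[0,1]$, we have $\gamma\ge\langle LX,(I-g(P)^2)LX\rangle_D$. The function $g$ is continuous and $P$ is conjugate by $D^{1/2}$ to a symmetric matrix, so $g(P)\to g(P_*)$. Therefore
$$\langle Y,L_*^2(I-g(P_*)^2)Y\rangle_{D_*}=0.$$
Thus $Y$ has no component along eigenvalues of $P_*$ in $(0,1)$.

It has none along the eigenvalue $0$ either. Indeed, let $W_*v=0$. The Gaussian kernel is strictly positive definite, so $v$ sums to zero over each set of coincident points within a class. The rows of $D_*Y$ are constant on those sets, so $v^\top D_*Y=0$. It follows that $L_*Y=0$, which proves $Q\to0$.

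By (4), for every $t\in(0,1)$, each distance is at all late times either below $t$ or above $1/t$. If $\|x_i-x_j\|\le1$, then (4) and (6) give $\|\tilde x_i-\tilde x_j\|^2\le e^{1/2}Q$. So at late times a distance that is at most $1$ remains at most $1$. Consequently there is a fixed partition of the indices into clusters $\mathcal C_1,\dots,\mathcal C_K$, of sizes $N_1,\dots,N_K$, such that distances within clusters tend to $0$ and distances between clusters tend to infinity.

**Step 3: a power of the cluster diameter is summable.** Let $\delta$ be the largest distance within a cluster. Let $R$ be the smallest distance between points of different clusters, and put $\epsilon=e^{-R^2/2}$. If $K=1$, set $\epsilon=R=0$ instead. At late times, pairs from different clusters satisfy
$$w_{ij}\le\epsilon,\qquad w_{ij}\|x_i-x_j\|\le\epsilon R. \tag{8}$$

We have $E_\infty=\sum_aN_a^2$, so step 1 gives
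$$G:=E_\infty-E=\sum_{\text{within}}(1-w_{ij})-\sum_{\text{between}}w_{ij}\ge0.$$
If $\delta=0$ at some time, this forces $K=1$, and the data have already collapsed. We may therefore assume $\delta>0$. Since $1-w_{ij}\le\delta^2/2$ within clusters and $\sqrt\epsilon\,R\to0$,
$$G=O(\delta^2),\qquad \epsilon=O(\delta^2),\qquad \epsilon R=o(\delta). \tag{9}$$

*Splitting the spectrum.* Let $J$ be the $N\times K$ indicator matrix of the clusters and $\Pi=J(J^\top J)^{-1}J^\top$. Let $W_0$ be $W$ with its between-cluster entries set to zero. Put
$$D_0=\operatorname{diag}(W_0\mathbf 1),\qquad P_0=D_0^{-1}W_0,\qquad \Delta=(D-W)-(D_0-W_0).$$
Thus $\Delta$ is the Laplacian of the between-cluster edges. By (9),
$$D=D_\infty+O(\delta^2), \tag{10}$$
where $D_\infty$ is diagonal with entries $N_a$ on $\mathcal C_a$. Also
$$D_0^{-1/2}W_0D_0^{-1/2}=\Pi+O(\delta^2),\qquad D^{-1/2}WD^{-1/2}=D_0^{-1/2}W_0D_0^{-1/2}+O(\epsilon).$$
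Since $P_0J=J$, Weyl's inequality shows that $P$ has $K$ eigenvalues in $[1-C\epsilon,1]$ and all the others in $[0,C\delta^2]$.

Let $H$ and $H_0$ be the spectral projectors of $P$ and $P_0$ for their $K$ leading eigenvalues, and let $B=I-H$. Both resolvents are uniformly bounded on the circle $|\zeta-1|=\frac12$, and $P-P_0=O(\epsilon)$. The contour formula for the projectors and the eigenvalue bounds give
$$H-H_0=O(\epsilon),\qquad HL=O(\epsilon). \tag{11}$$

Explicitly, $H_0=JT$ with $T=(J^\top D_0J)^{-1}J^\top D_0$. Define
$$Z=TX,\qquad U=X-JZ.$$
The row $z_a$ of $Z$ is a weighted mean of cluster $\mathcal C_a$, with weights tending to $1/N_a$. We call it the centre of the cluster. Note that $TJ=I$, $TU=0$ and $c\delta\le\|U\|\le C\delta$.

By (8), $\Delta JZ=O(\epsilon R)$, so $LJZ=D^{-1}\Delta JZ=O(\epsilon R)$. On the range of $B$, the eigenvalues of $L$ are at least $\frac12$. Hence $BJZ=O(\epsilon R)$. Moreover $BU=U-(H-H_0)U=U+O(\epsilon\delta)$. Therefore
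$$V:=BX=U+O(\epsilon R)=U+o(\delta). \tag{12}$$

*A lower bound on the gain.* We claim that
$$\gamma\ge c\,\delta^{2k+2}. \tag{13}$$
Keeping only the small eigenvalues in the definition of $\gamma$, (H) gives $\gamma\ge c\langle V,P^kV\rangle_D$. For $k=0$, the claim follows from (12). For $k\ge1$, by (5) it suffices to show that $\langle V,PV\rangle_D\ge c\delta^4$.

Choose a cluster $\mathcal C$ of diameter $\delta$ and put the origin at one of its points, which does not change $V$. Write $w_{ij}=e_ie_j\exp(x_i^\top x_j)$ with $e_i=e^{-\|x_i\|^2/2}$. Every term of the exponential series is a positive semidefinite kernel. Keeping only the linear term,
$$\langle V,PV\rangle_D=\operatorname{tr}(V^\top WV)\ge\Big\|\sum_je_jx_jv_j^\top\Big\|^2.$$

For $j\notin\mathcal C$, we have $e_j\|x_j\|\le\epsilon R=o(\delta)$ and $v_j=O(\delta)$. For $j\in\mathcal C$, we have $e_j\to1$, $\|x_j\|\le\delta$ and $v_j=x_j-\bar x+o(\delta)$, where $\bar x$ is the ordinary mean of $\mathcal C$. Hence
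$$\sum_je_jx_jv_j^\top=\sum_{j\in\mathcal C}(x_j-\bar x)(x_j-\bar x)^\top+o(\delta^2).$$
The sum on the right has trace at least $\delta^2/2$, so its norm is at least $c\delta^2$. This proves (13).

By (7), (9) and (13),
$$\sqrt G-\sqrt{\tilde G}\ge\frac{G-\tilde G}{2\sqrt G}\ge c\,\delta^{2k+1}.$$
The left side telescopes, so
$$\sum_\tau\delta_\tau^{2k+1}<\infty. \tag{14}$$

**Step 4: the case $k=0$.** We have $\|\tilde X\|_D\le\|X\|_D$ because $|\phi_\tau|\le1$. With (10) this gives
$$\|\tilde X\|_{\tilde D}^2\le(1+C\delta^2+C\tilde\delta^2)\,\|X\|_D^2.$$
By (14), the product of these factors is finite. So $X$ stays bounded, and $K=1$.

Now $G\ge c\delta^2$. Also (7), (9) and (13) give $\tilde G\le(1-c)G$, so $\delta$ decays geometrically. Finally $\tilde X-X=(\phi_\tau(P)-I)U=O(\delta)$. Hence the iterates collapse at least geometrically.

**Step 5: the motion of the centres when $k\ge1$.** From now on $\phi_\tau=\phi$ is analytic, $\phi_0:=\phi(0)=\pm1$, and $\phi(\lambda)-\phi_0=O(\lambda^k)$. Define $m\ge1$ and $\alpha>0$ by
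$$1-\phi(\lambda)=\alpha(1-\lambda)^m\big(1+O(1-\lambda)\big)\qquad(\lambda\to1).$$
Put $M=\operatorname{diag}(N_a^2)$ and $\Lambda=M^{-1}J^\top\Delta J$. Then $\Lambda=O(\epsilon)$ and $\Lambda Z=O(\epsilon R)$. We claim that
$$\tilde Z=Z-\alpha\Lambda^mZ+o(\epsilon^mR)+O(\delta^{2k+1})+(1-\phi_0)\,O(\epsilon\delta+\epsilon R\delta^2). \tag{15}$$

Let $X'=JZ+\phi_0U$. This is either $X$ itself or $X$ with each cluster reflected through its centre. In both cases $X'$ has the same within-cluster distances as $X$, and $TX'=Z$. Splitting $X=HX+BX$ in (1) gives $\tilde X=X'+F$, where $F=F_1+F_2+F_3$ and
$$F_1=-(1-\phi_0)(V-U),\qquad F_2=-(I-\phi(P))HX,\qquad F_3=(\phi(P)-\phi_0I)V.$$

*The term $F_1$.* By (12), $F_1=(1-\phi_0)O(\epsilon R)$. Its effect on the centres is smaller. Since $T=TH_0$ and $HV=0$, we have $TV=T(H_0-H)V=O(\epsilon\delta)$. As $TU=0$, this gives $TF_1=(1-\phi_0)O(\epsilon\delta)$.

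*The term $F_2$.* We have $HD^{-1}\to\Pi D_\infty^{-1}=JM^{-1}J^\top$ and $LJ=D^{-1}\Delta J$. By (11), $HLU=O(\epsilon\delta)$. Hence
$$HLJ=J\Lambda+o(\epsilon),\qquad HLX=HD^{-1}\Delta JZ+HLU=J\Lambda Z+o(\epsilon R).$$
Using $HL=O(\epsilon)$, induction gives $(HL)^mX=J\Lambda^mZ+o(\epsilon^mR)$. Since $(I-\phi(P))H=\alpha(I+O(\epsilon))(HL)^m$, we obtain
$$F_2=-\alpha J\Lambda^mZ+o(\epsilon^mR)=O(\epsilon^mR).$$

*The term $F_3$.* The eigenvalues of $P$ on the range of $B$ are $O(\delta^2)$, so $F_3=O(\delta^{2k+1})$.

In particular $F=O(\delta)$, so the squared within-cluster distances of $\tilde X$ and $X$ differ by $O(\delta\|F\|)$. The matrix $T$ is a Lipschitz function of these squared distances, so $\tilde T-T=O(\delta\|F\|)$. Since $(\tilde T-T)J=0$ and $\tilde X-JZ=O(\delta)$,
$$\tilde Z=T\tilde X+(\tilde T-T)(\tilde X-JZ)=Z+TF+O(\delta^2\|F\|).$$
Inserting the three estimates proves (15).

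If $K=1$, then (15) reads $\tilde Z-Z=O(\delta^{2k+1})$. By (14) the centre converges, and since $\delta\to0$ the iterates collapse. If $K\ge2$, the diameter tends to infinity. Nondegeneracy has not been used so far, so the last assertion of the theorem is proved.

Now let $\phi$ be nondegenerate, so that $\phi_0=1$, or $m=1$, or $k=1$. In these cases the last term of (15) is respectively zero, $o(\epsilon R)$ and, by (9), $O(\delta^3)$. In every case,
$$\tilde Z=Z-\alpha\Lambda^mZ+o(\epsilon^mR)+O(\delta^{2k+1}). \tag{16}$$

**Step 6: the clusters cannot escape.** Suppose that $K\ge2$. Put $\omega_{ab}=\sum_{i\in\mathcal C_a,\,j\in\mathcal C_b}w_{ij}$. Then
$$(\Lambda Y)_a=N_a^{-2}\sum_{b\ne a}\omega_{ab}(y_a-y_b).$$
So $\Lambda$ is self-adjoint for $\langle Y,Y'\rangle_M=\operatorname{tr}(Y^\top MY')$, with quadratic form $\sum_{a<b}\omega_{ab}\|y_a-y_b\|^2$. Note that $\|z_a-z_b\|$ differs by at most $2\delta$ from the distance between any point of $\mathcal C_a$ and any point of $\mathcal C_b$.

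Let $\pi$ range over the partitions of $\{1,\dots,K\}$ with $|\pi|<K$ blocks. Let $f_\pi(Z)$ be the $M$-distance from $Z$ to the subspace of matrices whose rows are constant on each block of $\pi$. Define
$$\Phi(Z)=\min_\pi\,(10N)^{|\pi|}f_\pi(Z).$$
Each $\pi$ has a block with at least two elements, so at late times $f_\pi(Z)\ge(R-2\delta)/\sqrt2\ge R/2$. In particular $\Phi(Z)\to\infty$. The partition that joins only a closest pair of clusters has $f_\pi(Z)\le2NR$, so $\Phi(Z)\le CR$.

Fix a late time and a minimising partition $\pi$, and put $f=f_\pi(Z)$. Then $R/2\le f\le CR$. Write $Z=Z_\pi+Y$, where $Z_\pi$ is constant on blocks and $\|Y\|_M=f$. Every row of $Y$ has norm at most $f$.

*Different blocks are far apart.* Suppose that $a$ and $b$ lie in different blocks and $\|z_a-z_b\|\le3R$. Since $3R\le6f$, the values of $Z_\pi$ on these two blocks differ by at most $8f$. Replacing one value by the other changes $Z_\pi$ by at most $8Nf$ in the $M$-norm. The partition $\pi'$ that merges the two blocks then satisfies $f_{\pi'}(Z)\le(1+8N)f<10Nf$. This contradicts the minimality of $\pi$.

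Hence data points belonging to different blocks are at distance at least $3R-2\delta\ge2R$. Such pairs satisfy $w_{ij}\le\epsilon^4$ and $w_{ij}\|x_i-x_j\|\le2\epsilon^4R$.

Let $\Lambda_\pi$ be defined like $\Lambda$, but with $\omega_{ab}$ replaced by zero when $a$ and $b$ lie in different blocks. Then
$$\Lambda-\Lambda_\pi=O(\epsilon^4),\qquad(\Lambda-\Lambda_\pi)Z=O(\epsilon^4R),\qquad\Lambda_\pi Z=\Lambda_\pi Y.$$
It follows that
$$\Lambda^mZ=\Lambda_\pi^mY+o(\epsilon^mR). \tag{17}$$

*The spread within blocks contracts.* A closest pair of clusters must lie in a single block, and it has $\omega_{ab}\ge\epsilon$. Therefore
$$\langle Y,\Lambda_\pi Y\rangle_M\ge\epsilon(R-2\delta)^2\ge c\,\epsilon f^2.$$
By (5), $\langle Y,\Lambda_\pi^mY\rangle_M\ge c\,\epsilon^mf^2$. Since $\Lambda_\pi=O(\epsilon)$,
$$\|Y-\alpha\Lambda_\pi^mY\|_M^2\le f^2(1-c\,\epsilon^m+C\epsilon^{2m}).$$

Combining this with (16), (17) and $f\ge R/2$,
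$$f_\pi(\tilde Z)\le\|\tilde Z-Z_\pi\|_M\le f-c\,\epsilon^mR+o(\epsilon^mR)+C\delta^{2k+1}.$$
Thus $\Phi(\tilde Z)\le\Phi(Z)+C\delta^{2k+1}$ at all late times. By (14), $\Phi(Z)$ is bounded, which contradicts $\Phi(Z)\to\infty$. So $K=1$, and the iterates collapse by step 5. $\square$

**Theorem A.2.** *Let $g:[0,1]\to[0,1]$ be continuous with $g<1$ on $[0,1)$. Let $\phi_0,\phi_1,\dots$ be any filters with $|\phi_\tau|\le g$. They may be discontinuous and may be chosen according to the data. Then, for every finite dataset, the iterates $X^{(\tau+1)}=\phi_\tau(P^{(\tau)})X^{(\tau)}$ collapse, and $\|X^{(\tau)}-X^{(\infty)}\|=O(q^\tau)$ for some $q<1$.*

*Proof.* Hypothesis (H) holds with $k=0$, so steps 1–4 apply. $\square$

We now turn to the form of the update. Let $\xi_i$ be the rows of $\Xi$ and let $\rho=\max_i\|\xi_i\|$. Put $\Sigma_r=\Sigma(\Sigma+\sigma^2I)^{-1}$. The map $\Xi\mapsto\Xi\,\phi(\Sigma_r)$ multiplies the $i$th principal component by $\phi(r(s_i))$, which is the Gaussian update of [2].

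**Theorem A.3.** *Let $\phi$ be a nonconstant analytic filter, with $n$ as in (3). There are constants $\rho_0,C>0$, depending only on $\phi$, such that every finite dataset with $\rho\le\rho_0\sigma$ satisfies*
$$\tilde\Xi=\Xi\,\phi(\Sigma_r)+\Theta\,\Xi$$
*for some $N\times N$ matrix $\Theta$ with $\|\Theta\|_2\le C(\rho/\sigma)^{2n+2}$.*

*Proof.* Row $i$ of $P$ is proportional to $\exp(\xi_i^\top\xi_j-\frac12\|\xi_j\|^2)$, $j=1,\dots,N$. Since $\sum_j\xi_j=0$, Taylor expansion gives, with absolute constants,
$$P_{ij}=\tfrac1N\Big(1+\xi_i^\top\xi_j-\tfrac12\|\xi_j\|^2+\tfrac12\operatorname{tr}\Sigma+O(\rho^4)\Big).$$

Let $\Omega=I-\mathbf 1\mathbf 1^\top/N$ and $\Gamma=\Xi\Xi^\top/N$, so that $\|\Gamma\|_2\le\rho^2$. Left multiplication by $\Omega$ removes the terms that do not depend on $i$. An $N\times N$ matrix with entries $O(\rho^4/N)$ has spectral norm $O(\rho^4)$. Hence $\hat P=\Omega P$ and $\Gamma_r=\Gamma(I+\Gamma)^{-1}$ satisfy, for small $\rho$,
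$$\|\hat P-\Gamma_r\|_2\le C\rho^4,\qquad\|\hat P\|_2,\ \|\Gamma_r\|_2\le2\rho^2.$$

Define $\phi(\hat P)$ by the Taylor series of $\phi$ at $0$. Since $P\mathbf 1=\mathbf 1$, we have $\Omega P=\hat P\Omega$. So if $Pv=\lambda v$, then $\Omega v$ is either zero or an eigenvector of $\hat P$ with eigenvalue $\lambda$. The eigenvectors of $P$ span $\mathbb R^N$, so $\Omega\,\phi(P)=\phi(\hat P)\,\Omega$. Thus $\tilde\Xi=\phi(\hat P)\Xi$.

Put $\Theta=\phi(\hat P)-\phi(\Gamma_r)$. For $j\ge1$,
$$\|\hat P^j-\Gamma_r^j\|_2\le Cj(2\rho^2)^{j-1}\rho^4.$$
Only the powers $j\ge n$ contribute to $\Theta$, so $\|\Theta\|_2\le C\rho^{2n+2}$. Finally, $\Gamma\Xi=\Xi\Sigma$ gives $\phi(\Gamma_r)\Xi=\Xi\,\phi(\Sigma_r)$. $\square$

**Theorem A.4.** *Let $\phi$ be a nondegenerate analytic filter with $|\phi|<1$ on $(0,1)$, and let $n,\beta$ be as in (3). Take any finite dataset that does not collapse in finitely many steps. Let $p\ge1$ be the number of indices $i$ such that $s_i^{(\tau)}>0$ for all $\tau$.*

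1. *If $\phi(0)=0$, then $s_1^{(\tau+1)}/(s_1^{(\tau)})^{2n+1}\to|\beta|\sigma^{-2n}$.*
2. *If $0<|\phi(0)|<1$, then $\phi(0)^{-\tau}\Xi^{(\tau)}$ converges to a matrix of rank $p$. In particular, $s_i^{(\tau+1)}/s_i^{(\tau)}\to|\phi(0)|$ for all $i\le p$.*
3. *If $|\phi(0)|=1$, then $s_i^{(\tau)}\sim\sigma\,(2n|\beta|\tau)^{-1/(2n)}$ for all $i\le p$.*

*Proof.* By Theorem A.1, $s_1\to0$. Since $\rho\le\|\Xi\|_2=\sqrt N s_1$, Theorem A.3 applies at late times, with $\|\Theta\|_2=O(s_1^{2n+2})$. The rank of $\Xi$ never increases, because $\tilde\Xi=\Omega\,\phi(P)\Xi$. So it eventually equals $p$.

If $\phi(0)=0$, taking spectral norms gives
$$\tilde s_1=\max_is_i|\phi(r(s_i))|+O(s_1^{2n+3})=|\beta|s_1^{2n+1}+O(s_1^{2n+3}).$$
This proves part 1.

If $0<|\phi(0)|<1$, then $\tilde\Xi=\phi(0)(I+O(s_1^2))\Xi$. Hence $s_1$ decays geometrically. The product of the factors $I+O(s_1^2)$, started at a late time, therefore converges to an invertible matrix. This proves part 2.

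If $|\phi(0)|=1$, write
$$\tilde\Xi=\big(I+\Theta\,\phi(\Gamma_r)^{-1}\big)\,\Xi\,\phi(\Sigma_r).$$
The first factor changes each singular value by a factor $1+O(s_1^{2n+2})$. The map $s\mapsto s|\phi(r(s))|$ is increasing near $0$, so it preserves the order of the $s_i$. Using $|\phi|<1$ on $(0,1)$ to fix the sign, we get
$$\tilde s_i=s_i\big(1-|\beta|s_i^{2n}+O(s_1^{2n+2})\big). \tag{18}$$
For $i=1$, this gives $\tilde s_1^{-2n}-s_1^{-2n}\to2n|\beta|$, so $s_1^{2n}\sim1/(2n|\beta|\tau)$. In particular $\sum_\tau s_1^{2n}=\infty$ and $\sum_\tau s_1^{2n+2}<\infty$.

For $i\le p$, put $y=\log(s_1/s_i)\ge0$. By (18),
$$\tilde y=y-|\beta|s_1^{2n}(1-e^{-2ny})+O(s_1^{2n+2}).$$
The errors are summable and $y\ge0$. Hence $y$ converges and $\sum_\tau s_1^{2n}(1-e^{-2ny})<\infty$. Since $\sum_\tau s_1^{2n}$ diverges, the limit of $y$ is $0$. Thus $s_i\sim s_1$, which proves part 3. $\square$

## References

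[1] M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. In *ICML*, 2006.

[2] M. Á. Carreira-Perpiñán. Generalised blurring mean-shift algorithms for nonparametric clustering. In *CVPR*, 2008.

[3] T.-L. Chen. On the convergence and consistency of the blurring mean-shift process. arXiv:1305.1040, 2013.

[4] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. PAMI*, 17(8):790–799, 1995.

[5] K. Fukunaga and L. D. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Info. Theory*, 21(1):32–40, 1975.

[6] S. Ganguly and A. M. Sengupta. Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942, 2026.

[7] G. M. Graf. Asymptotic completeness for $N$-body short-range quantum systems: a new proof. *Comm. Math. Phys.*, 132:73–101, 1990.

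[8] G. Huguet, A. Tong, B. Rieck, J. Huang, M. Kuchroo, M. Hirn, G. Wolf, and S. Krishnaswamy. Time-inhomogeneous diffusion geometry and topology. arXiv:2203.14860, 2022.

[9] E. Kokiopoulou and P. Frossard. Polynomial filtering for fast convergence in distributed consensus. arXiv:0802.3992, 2008.

[10] A. Martinsson. An improved energy argument for the Hegselmann–Krause model. *J. Difference Equ. Appl.*, 22, 2016.

[11] M. Roozbehani, A. Megretski, and E. Frazzoli. Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms. In *IEEE CDC*, 2008.

[12] H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 29(2):111–138, 1961.

[13] R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.
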